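# UNIFORM CONVERGENCE OF MM ALGORITHMS FOR GENERALIZED BRADLEY–TERRY MODELS

Claude

*Autonomous unpublished manuscript*

Hunter (2004) proved that MM algorithms for the Bradley–Terry model and four of its generalizations converge on each fixed data set that satisfies a connectivity assumption. This paper determines when the convergence is uniform in the data. Error is measured by the shortfall in log-likelihood per comparison, starting points and ranking sizes are kept bounded, and the maximum likelihood estimator need not exist. A condition on the comparison graphs alone is shown to be sufficient for uniform convergence of all the algorithms, cyclic or not, and to be necessary in the Bradley–Terry model. For round robins and other dense designs, the error after $k$ iterations is $O(k^{-1/3})$ for the Bradley–Terry algorithms and the noncyclic Plackett–Luce algorithm, whatever the outcomes and the number of individuals. For the home-field and tie models on such designs it is $O(k^{-1/7})$, provided that home wins or ties make up at least a fixed fraction of the games. Neither exponent can be improved.

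*AMS subject classifications.* 62F07, 65K05.

*Key words and phrases.* Bradley–Terry model, MM algorithm, network flow, Plackett–Luce model, rate of convergence, round robin.

## 1. Introduction.

In the model of Bradley and Terry (1952), each of $m$ individuals carries a strength $\gamma_i>0$, and

$$P(i\text{ beats }j)=\frac{\gamma_i}{\gamma_i+\gamma_j}. \tag{1}$$

The standard iteration for fitting (1) is due to Zermelo (1929) and Ford (1957). Lange, Hunter and Yang (2000) recognized it as a minorization–maximization, or MM, algorithm. Hunter (2004) built algorithms on the same pattern for models with a home-field advantage, with ties and with rankings. His main result is that each of them, cyclic or not, converges to the unique maximum likelihood estimator. The hypothesis is Ford's condition that the directed graph of wins be strongly connected. The tie models also require a tie, and the home-field model requires a stronger form of the condition.

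Later work has supplied rates. Vojnovic, Yun and Zhou (2023) proved linear convergence, with constants depending on the algebraic connectivity of the design and on a bound for the log-strengths. Qu, Galichon, Gao and Ugander (2025) identified the algorithm for Luce choice models with Sinkhorn's algorithm and obtained a global linear rate whenever a finite solution exists. Han, Lu and Xu (2026) computed local rates for simultaneous and cyclic updates. For Sinkhorn's algorithm without a finite solution, Léger (2021) showed that the residual in the likelihood equations is $O(k^{-1/2})$. Wang (2026) obtained $O(1/k)$ for both the residual and the relative entropy, with constants depending on the support pattern and the margins.

None of these results bounds the distance from the maximum uniformly over the outcomes of tournaments of growing size, even for round robins. We ask when the number of iterations needed for a given accuracy per comparison can be bounded without reference to the outcomes or to $m$. Throughout, the starting point and the size of the rankings are kept bounded.

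The answer depends on the schedule. All of Hunter's algorithms converge uniformly if no fixed fraction of the comparisons can be arranged in arbitrarily long disjoint paths that increase in a common ordering of the individuals. Otherwise uniform convergence fails, already for model (1). For dense designs we also find the exact worst-case order of the error. It is $k^{-1/3}$ for model (1) and for the noncyclic ranking algorithm. It is $k^{-1/7}$ when a home-field or tie parameter is estimated as well, assuming a fixed minimum proportion of home wins or ties. Thus one extra parameter raises the worst-case number of iterations for accuracy $\varepsilon$ from order $\varepsilon^{-3}$ to order $\varepsilon^{-7}$.

Section 2 puts the five models in a common form and states the assumptions on the design. Section 3 describes the algorithms and what one iteration achieves. Section 4 characterizes uniform convergence. Section 5 proves the rates for dense designs, and Section 6 gives tournaments that attain them. The lemmas are proved in the Appendix.

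## 2. The models and their comparison graphs.

Besides (1), we consider the home-field model [Agresti (1990)], the tie models of Davidson (1970) and Rao and Kupper (1967), and the Plackett–Luce model [Plackett (1975)] for rankings of at most $K\ge2$ individuals. The first three have an extra parameter $\theta$, and we call them the *$\theta$-models*. Let $T$ be the number of home wins in the home-field model and the number of ties in the tie models. In the Rao–Kupper model, $\theta>1$ and we suppose that $T\geq1$.

Put $x_i=\ln\gamma_i$ and, where it occurs, $x_0=\ln\theta$. Each log-likelihood has the form

$$\ell(x)=\sum_{i=1}^m W_ix_i+\psi(x_0)-\sum_t\ln B_t(x), \tag{2}$$

with the following ingredients.

| Model | Terms $B_t$ from one comparison | $W_i$ | $\psi(x_0)$ |
|---|---|---|---|
| Bradley–Terry | $\gamma_i+\gamma_j$ | wins | none |
| Home-field | $\theta\gamma_i+\gamma_j$, with $i$ at home | wins | $Tx_0$ |
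| Davidson | $\gamma_i+\gamma_j+\theta\sqrt{\gamma_i\gamma_j}$ | wins plus half of ties | $Tx_0$ |
| Rao–Kupper | $\gamma_i+\theta\gamma_j$ if $i$ wins; this and $\gamma_j+\theta\gamma_i$ for a tie | wins plus ties | $T\ln(e^{2x_0}-1)$ |
| Plackett–Luce | $\gamma_{i_l}+\cdots+\gamma_{i_n}$, $1\le l<n$, for the ranking $i_1,\dots,i_n$ | rankings in which $i$ is not last | none |

The function $\ell$ is concave and nonpositive. Write $B_t=\sum_\alpha e^{\alpha\cdot x}$, where the exponent vectors $\alpha$ have entries in $\{0,\frac12,1\}$, and define

$$y_t=\ln B_t,\qquad q_{t\alpha}=e^{\alpha\cdot x-y_t},\qquad V_j=\sum_t\sum_\alpha q_{t\alpha}\alpha_j .$$

We call the vectors $q_t$ the *fitted probabilities*. With $W_0=\psi'(x_0)$, the gradient of (2) is $\nabla\ell=W-V$. Only in the Rao–Kupper model does $W_0$ depend on $x$.

Let $N_{ij}$ be the number of comparisons that include both $i$ and $j$, with $N_{ii}=0$. The *comparison graph* has $N_{ij}$ edges between $i$ and $j$. Its degrees are $d_i=\sum_jN_{ij}$, assumed positive, and it has $N=\frac12\sum_id_i$ edges. The sum in (2) has at most $2N$ terms. The comparison graph does not depend on the outcomes, and our first assumption concerns a class $\mathcal G$ of such graphs.

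**ASSUMPTION 1.** For every $\varepsilon>0$ there is an $r$ such that, in every graph of $\mathcal G$ and for every ordering of its vertices, any collection of edge-disjoint increasing paths of length $r$ contains at most $\varepsilon N$ edges.

This holds for any finite class, and for any class without long paths. It fails for the class of all paths and for the class of square grids. By Lemma 3(b) below, it holds for the graphs that satisfy the following density condition with a common constant $L$.

**ASSUMPTION 2.** For all $i$ and $j$, $N_{ij}\le Ld_id_j/N$.

Round robins with any number of rounds satisfy Assumption 2 with $L=1$, as do complete bipartite designs of any shape.

## 3. Minorization and the MM updates.

A *block* $S$ is either a set of individuals or the single index $0$. Each $B_t$ is concave in the variables $e^{x_j}$, $j\in S$, so $-\ln B_t$ lies above its tangent plane in these variables. Substituting the tangent planes in (2) gives a minorizing function. Its maximizer multiplies $e^{x_j}$ by

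$$\rho_j=W_j/V_j,\qquad j\in S, \tag{3}$$

where $V_j$ is evaluated at the current point. In the Rao–Kupper model, $W_0$ in (3) is evaluated at the *new* value of $x_0$, which gives a quadratic equation for $\theta$.

An *iteration* partitions the parameters into blocks and updates the blocks one after another. The partition and the order may change from one iteration to the next. A single block of individuals gives equations (3), (15), (18) and (30) of Hunter (2004), and singleton blocks give the cyclic versions. The two $\theta$-updates displayed in his Section 3 appear to contain misprints, and we use the maximizers (3). We omit renormalization of $\gamma$, which affects neither $\ell$ nor the $q_t$.

A parameter with $W_j=0$ has $e^{x_j}$ set to zero in the first iteration. Afterward we delete it, together with the monomials that contain it. Every $B_t$ remains positive, and $\sup\ell$ is unchanged.

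Let $x^{(k)}$ be the point reached after $k$ iterations. We assume that $|x_j^{(0)}|\le R$ for all $j$, and that $x_0^{(0)}\ge1/R$ in the Rao–Kupper model. The letter $C$ denotes positive constants that depend only on $K$ and $R$, and also on $L$ where Assumption 2 is in force. Define

$$F_k=\frac{\sup\ell-\ell(x^{(k)})}{N},\qquad g_k=\sqrt{F_{k-1}-F_k},\qquad s_k=1+g_1+\cdots+g_k .$$

Since $\ell(x^{(0)})\ge-CN$, we have

$$\sum_kg_k^2\le F_0\le C,\qquad s_k\le C\sqrt k\quad(k\ge1). \tag{4}$$

The first lemma distributes the gain of a block update over the terms. Let primes denote values after the update. Put $\xi(\rho)=\rho\ln\rho-\rho+1$, with $0\ln0=0$, and

$$\mu_t=\frac{B_t'}{B_t},\qquad D_t=\bigl\|\sqrt{q_t'}-\sqrt{q_t}\bigr\|_2,\qquad G_t=\sum_\alpha q_{t\alpha}\sum_{j\in S}\alpha_j\rho_j\ln\rho_j-\ln\mu_t .$$

**LEMMA 1.** *The update of a block $S$ increases $\ell$ by at least $\sum_tG_t$. Moreover:*

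(a) $G_t\ge\sum_\alpha q_{t\alpha}\sum_{j\in S}\alpha_j\xi(\rho_j)+(\mu_t-1-\ln\mu_t)\ge0$.

(b) $D_t^2\le\frac{12}5G_t$.

(c) *If only one parameter of $B_t$ belongs to $S$, then $D_t^2\le G_t$ and $4(\sqrt{\mu_t}-1)^2\le G_t$.*

Upward and downward steps have different costs in (3), so we measure the two sides of $x$ differently. With $u^\pm=\max(\pm u,0)$, let

$$\Phi(x)=\sum_t(y_t^+)^2+\sum_jW_j(x_j^-)^2 .$$

**LEMMA 2.** *For $k\ge1$ and $x=x^{(k)}$,*

$$\|\nabla\ell(x)\|_1\le CNg_k,\qquad \Phi(x)\le CNs_k^2,\qquad -x\cdot\nabla\ell(x)\le CNg_ks_k .$$

The first inequality is of a type familiar for Sinkhorn's algorithm [Altschuler, Weed and Rigollet (2017)]. The other two take the place of the compactness supplied by Ford's condition.

## 4. Uniform convergence of MM algorithms.

The following theorem makes no connectivity assumption on the outcomes.

**THEOREM 1.** *Fix $K$, $R$ and a class $\mathcal G$ of comparison graphs.*

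(a) *If Assumption 1 holds, then $F_k\to0$ uniformly over the five models, all data sets with graph in $\mathcal G$, all choices of blocks and all starting points allowed in Section 3.*

(b) *If Assumption 1 fails, there is an $\varepsilon_0>0$ with the following property. For every $k$, some Bradley–Terry data set with graph in $\mathcal G$ has $F_k\ge\varepsilon_0$ for all choices of blocks and all allowed starting points.*

Hunter's theorem corresponds to a class with one member. Under his hypotheses the normalized parameter space has compact upper level sets and a unique maximizer [Hunter (2004), Lemmas 1 and 2], so $F_k\to0$ forces the normalized iterates to converge to that maximizer.

The idea of the proof is to view the difference between two sets of fitted probabilities as a flow in the comparison graph. A *flow* is an array $f_{ij}\ge0$. Its divergence at $i$ is $\sum_j(f_{ij}-f_{ji})$, and it is *acyclic* if its support contains no directed cycle. Let $h(u)=u\ln(e/u)$ on $[0,1]$. This function is increasing, concave and subadditive, and $u\le h(u)\le2\sqrt u$. Define

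$$\Lambda(\eta)=\max\Bigl\{\frac1N\sum_{i,j:\,N_{ij}>0}N_{ij}\,h\Bigl(\frac{f_{ij}}{N_{ij}}\Bigr):\ f\text{ acyclic},\ f_{ij}\le N_{ij},\ \|\operatorname{div}f\|_1\le\eta N\Bigr\}.$$

**LEMMA 3.** (a) *Under Assumption 1, $\Lambda(\eta)\to0$ as $\eta\to0$, uniformly over $\mathcal G$.*

(b) *Under Assumption 2, $\Lambda(\eta)\le6\sqrt{L\eta}$.*

Part (b) is a weighted, entropic form of the fact that an acyclic integer flow of value $v$ in a simple unit-capacity graph on $m$ vertices uses $O(m\sqrt v)$ edges [see Karger and Levine (1998)]. Edge-disjoint increasing paths of length $r$ contain at most $N\Lambda(2/r)$ edges, so Assumption 2 implies Assumption 1.

Put $\omega=\Lambda$ for the Bradley–Terry and Plackett–Luce models. For the $\theta$-models put

$$\omega(\eta)=\Lambda(\eta')+\sqrt{\eta'},\qquad \eta'=\eta+\Lambda(\eta). \tag{5}$$

Both $\Lambda$ and $\omega$ are nondecreasing. Scaling a flow shows that $\Lambda(c\eta)\le c\Lambda(\eta)$ for $c\ge1$, and the same follows for $\omega$. Finally, let $E(x)=x\cdot\nabla\ell(x)-\ell(x)$.

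**LEMMA 4.** *If $\|\nabla\ell(x)-\nabla\ell(x')\|_1\le\eta N$, then*

$$\sum_t\|q_t(x)-q_t(x')\|_1+|E(x)-E(x')|\le CN\omega(\eta).$$

No bound on $x$ or $x'$ is needed here. The composition of $\Lambda$ with itself in (5) is the source of the slower rate for the $\theta$-models.

**PROOF OF THEOREM 1.** (a) By concavity, $\ell(x')\le-E(x^{(n)})+x'\cdot\nabla\ell(x^{(n)})$ for every $x'$. The gradient tends to zero by Lemma 2 and (4), so $\sup\ell\le\liminf_n[-E(x^{(n)})]$. Apply Lemma 4 to $x^{(k)}$ and $x^{(n)}$ and let $n\to\infty$. For $k\ge1$ this gives

$$F_k\le C\,\omega\Bigl(\frac{\|\nabla\ell(x^{(k)})\|_1}{N}\Bigr)-\frac{x^{(k)}\cdot\nabla\ell(x^{(k)})}{N}. \tag{6}$$

By Lemma 2, therefore, $F_k\le C\omega(g_k)+Cg_ks_k$. Since $s_k\ge1$, Lemma 3(a) provides for each $\varepsilon>0$ a number $\delta>0$, depending only on $\varepsilon,\mathcal G,K$ and $R$, such that $F_k>\varepsilon$ implies $g_ks_k\ge\delta$.

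We finish with a quantitative form of an observation about square-summable sequences used by Jones (1987). Suppose that $g_ks_k\ge\delta$ for $n_0<k\le n$. By (4), $s_k\le Cs_{k-1}$, and hence

$$C\ge\sum_{k=n_0+1}^ng_k^2\ge\delta\sum_{k=n_0+1}^n\frac{g_k}{s_k}\ge\frac\delta C\ln\frac{s_n}{s_{n_0}} .$$

Each of these $g_k$ is at least $\delta/s_n$, so

$$n-n_0\le C\delta^{-2}s_{n_0}^2e^{C/\delta}. \tag{7}$$

If $F_n>\varepsilon$, then $F_k>\varepsilon$ for all $k\le n$, and (7) with $n_0=0$ bounds $n$ uniformly.

(b) Let $\varepsilon$ violate Assumption 1. For any $r$, choose a graph and an ordering in which edge-disjoint increasing paths of length $r$ contain more than $\varepsilon N$ edges. Let the later individual win every game, so that $\sup\ell=0$. A win of $i$ over $j$ contributes the loss $\ln(1+e^{x_j-x_i})$ to $-\ell$. We use the tangent inequality

$$\ln(1+e^{-u})\ge\ln2-u/2. \tag{8}$$

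Let $x=x^{(k)}$ with $k\ge1$, and let $\bar x$ be $x$ truncated to $[-M,M]$, with deleted individuals placed at $-M$. Summing (8) along the paths gives $-\ell(\bar x)\ge\varepsilon N(\ln2-M/r)$ for $r\ge2M$.

Truncation increases the loss of any game by at most $\ln2$. If the winner has $x_i\in[-M/2,M]$, it increases the loss by at most $e^{-M/2}$. Since $x_i\le y_t$, at most $4\Phi(x)/M^2$ games have a winner outside this interval. Lemma 2 and (4) now give

$$F_k\ge\varepsilon(\ln2-M/r)-Ck/M^2-e^{-M/2}.$$

Choosing first $M$ and then $r$ large makes this at least $\varepsilon/2$. $\square$

The same argument relates $F_k$ to the fitted probabilities.

**COROLLARY 1.** *For every data set, the fitted probabilities converge to limits $\hat q_t$, which are those of the maximum likelihood estimator when it exists. For $k\ge1$,*

$$\frac1N\sum_t\mathrm{KL}\bigl(\hat q_t\,\|\,q_t(x^{(k)})\bigr)\le F_k,\qquad \frac1N\sum_t\|q_t(x^{(k)})-\hat q_t\|_1\le C\omega(g_k).$$

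**PROOF.** A single graph satisfies Assumption 1, so Lemmas 2–4 give everything except the Kullback–Leibler bound. For that bound, (2) and the concavity of $\psi$ give

$$\sum_t\mathrm{KL}\bigl(q_t(x^{(n)})\,\|\,q_t(x^{(k)})\bigr)\le\ell(x^{(n)})-\ell(x^{(k)})+(x^{(k)}-x^{(n)})\cdot\nabla\ell(x^{(n)}).$$

As $n\to\infty$, the right side is at most $NF_k+o(1)+CNg_ns_n$. By (7), $\liminf_ng_ns_n=0$. $\square$

The second inequality justifies stopping when the log-likelihood ceases to increase appreciably. Under Assumption 2, if one iteration gains at most $\eta N$, the mean error of the fitted probabilities is $O(\eta^{1/4})$, or $O(\eta^{1/8})$ in the $\theta$-models.

## 5. Dense designs.

Under Assumption 2, the last term of (6) can be handled more precisely, and this leads to sharp rates.

**THEOREM 2.** *Suppose that Assumption 2 holds.*

(a) *For the Bradley–Terry model with any blocks, and for the Plackett–Luce model with a single block, $F_k\le Ck^{-1/3}$ for all $k\ge1$.*

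(b) *For the home-field, Davidson and Rao–Kupper models with any blocks, if $T\ge N/L$, then $F_k\le Ck^{-1/7}$ for all $k\ge1$.*

*The constant depends only on $K$, $L$ and $R$.*

The point is that $x\cdot\nabla\ell$ is close to the increment of a squared norm. Let

$$\tau_k^2=\frac1N\sum_jW_j\bigl(x_j^{(k)}\bigr)^2,$$

where in the Rao–Kupper model $W_0$ is replaced by the constant $2T$.

**LEMMA 5.** *Under the hypotheses of Theorem 2, let $k\ge1$, $x=x^{(k)}$ and $g=g_{k+1}$. Then $\tau_k\le Cs_k$, $\|\nabla\ell(x)\|_1\le CNg$ and*

$$-\frac{x\cdot\nabla\ell(x)}N\le\frac{\tau_k^2-\tau_{k+1}^2}2+2\sqrt A\,\tau_kg+Cg+Ck^{3/4}g^2, \tag{9}$$

*where $A=1/4$ in case* (a) *and $A=21/8$ in case* (b).

The term containing $A$ arises from updating the blocks in succession. It is not of smaller order than the main term, so the numerical value of $A$ matters.

**PROOF OF THEOREM 2.** Set

$$(p,c)=\bigl(\tfrac13,\tfrac12\bigr)\ \text{ in case (a)},\qquad (p,c)=\bigl(\tfrac17,\tfrac{17}{20}\bigr)\ \text{ in case (b)}.$$

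In both cases

$$c+p<1\qquad\text{and}\qquad \frac{2A}c<\frac1{1-c}. \tag{10}$$

By Lemmas 3(b) and 5, the first term of (6) is at most $Cg^{1/2}$ in case (a) and $Cg^{1/4}$ in case (b). Since $g\le C$, this bound also absorbs the term $Cg$ in (9). For any fixed $\varepsilon>0$, Young's inequality bounds it by $\varepsilon kg^2+C_\varepsilon k^{-p}$. Also,

$$Ck^{3/4}\le\varepsilon k+C_\varepsilon,\qquad 2\sqrt A\,\tau_kg\le\frac{c\tau_k^2}{2k}+\frac{2A}ckg^2 .$$

Choose $\varepsilon$ small, using (10). Because $g^2=F_k-F_{k+1}$, inequalities (6) and (9) give

$$F_k\le Ck^{-p}+Cg_{k+1}^2+\frac12\Bigl[\Bigl(1+\frac ck\Bigr)\tau_k^2-\tau_{k+1}^2\Bigr]+\frac{k(F_k-F_{k+1})}{1-c}. \tag{11}$$

Multiply (11) by $w_k=\prod_{l\le k}(1+c/l)^{-1}$, which is of order $k^{-c}$, and sum over $1\le k\le n$. The bracketed terms telescope and contribute at most $\tau_1^2/2\le C$. Summation by parts gives

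$$\sum_{k=1}^nkw_k(F_k-F_{k+1})=\sum_{k=1}^n\Bigl(1-c+\frac ck\Bigr)w_kF_k-nw_nF_{n+1}.$$

Thus $\sum w_kF_k$ cancels from the two sides, leaving

$$nw_nF_{n+1}\le C+C\sum_{k=1}^nw_k\bigl(k^{-p}+g_{k+1}^2+F_k/k\bigr)\le Cn^{1-c-p}$$

by (4) and (10). Hence $F_{n+1}\le Cn^{-p}$. $\square$

## 6. Two slow tournaments.

The exponents in Theorem 2 are attained by round robins, even when the maximum likelihood estimator exists.

**THEOREM 3.** *Consider the Bradley–Terry model, with $p=1/3$, or any one of the $\theta$-models, with $p=1/7$. For every $k\ge1$ there is a round-robin data set on which*

$$F_k\ge k^{-p}/C$$

*for all choices of blocks and all allowed starting points. Here $C$ depends only on $R$. The data may be chosen to satisfy the hypotheses of Hunter's theorem and, in the $\theta$-models, the inequality $T\ge N/25$.*

**PROOF.** Theorem 2 applies to all the data sets below with $L=25$. By the Cauchy–Schwarz inequality, the sum of $g_l$ over $n<l\le2n$ is at most $\sqrt{nF_n}$. Summing over powers of two and using Lemma 5, we obtain

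$$\tau_k\le Cs_k\le Ck^{(1-p)/2}. \tag{12}$$

We construct data that cannot be fitted well by parameters of this size. Write $x=x^{(k)}$.

*A transitive tournament.* Let $3n$ individuals meet once in each pair, and let the higher index always win. Then $\sup\ell=0$ and $N\le9n^2/2$. Suppose that $-\ell(x)\le n/2$. For $n<i\le2n$, summing (8) over the consecutive pairs from $i$ to $i+n$ gives

$$x_{i+n}-x_i\ge2n\ln2-n\ge n/3 .$$

All these individuals have at least $n$ wins. Hence $N\tau_k^2\ge n^4/18$, so $\tau_k\ge n/9$. This contradicts (12) when $n=\lceil C'k^{1/3}\rceil$ with $C'$ large. For this $n$, we conclude that $F_k\ge1/(9n)$.

*A threshold tournament.* Take groups $P_1,\dots,P_{n+1}$ and $Q_1,\dots,Q_n$ of $n$ individuals each, and further individuals $i_1,\dots,i_{2n^2}$. Assign them the heights

$$P_l:\ \frac{l}{2n},\qquad Q_l:\ 1+\frac{2l+1}{4n},\qquad i_l:\ 2l+2 .$$

No two heights differ by exactly 1. Call a pair *far* if the difference exceeds 1, and *near* otherwise.

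In the tie models each pair meets once. The higher member of a far pair wins, and near pairs tie. In the home-field model each pair meets once at each home. The higher member of a far pair wins both games, and games between near pairs go to the home side. There are at most $5n^2$ individuals, so $N\le25n^4$. Also $T>N/25$, because the members of the groups $P_l$ are all near one another.

Let $\nu=1/2$ in the Davidson model and $\nu=1$ in the other two. Taking $x_i$ to be $\sigma$ times the height of $i$, with $x_0=\nu\sigma$ and $\sigma\to\infty$, shows that $\sup\ell=0$.

For $j$ higher than $i$, put $u_{ij}=\nu(x_j-x_i)-x_0$. In each model a game between $i$ and $j$ has loss at least $\ln(1+e^{-u_{ij}})$ if the pair is far, and at least $\ln(1+e^{u_{ij}})$ if it is near. In the home-field model this is the game at the home of $i$.

Apply (8) to three families of pairs:

- the far pairs in $P_l\times Q_l$, for $l\le n$;
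- the near pairs in $P_{l+1}\times Q_l$, for $l\le n$;
- the near pairs in $P_1\times P_{n+1}$.

The strengths cancel from the sum, which leaves

$$-\ell(x)\ge n^2\bigl[(2n+1)\ln2-x_0/2\bigr].$$

Suppose that $-\ell(x)\le n^3/2$. Then $x_0\ge n$. Now apply $\ln(1+e^{-u})\ge-u$ to $n^2$ consecutive pairs of the sequence $i_1,i_2,\dots$. For $1\le l\le n^2$ this gives

$$\nu\bigl(x_{i_{l+n^2}}-x_{i_l}\bigr)\ge n^2x_0+\ell(x)\ge n^3/2 .$$

Each $i_l$ has at least $n^2$ wins, so $N\tau_k^2\ge n^{10}/8$ and $\tau_k\ge n^3/15$. This contradicts (12) when $n=\lceil C'k^{1/7}\rceil$ with $C'$ large. For this $n$, we conclude that $F_k\ge1/(50n)$.

*Meeting Hunter's hypotheses.* Repeat either tournament $M$ times. Add one set of games in which every individual beats every other, both at home and away where that applies. The design is still a round robin. The lower bounds used above for the losses and the numbers of wins are multiplied by $M$, while $N$ is multiplied by $M+O(1)$. Moreover, $\sup\ell/M\to0$ as $M\to\infty$. For large $M$ the same conclusions therefore hold, with a change of constant. $\square$

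## 7. Discussion.

Ford's condition concerns the outcomes and decides whether there is an estimator to converge to. Assumption 1 concerns the schedule and decides whether the algorithms converge uniformly. On the dense designs of Theorem 2, any fixed accuracy per comparison is reached in a bounded number of passes through the data. The faster rates cited in the Introduction describe a fixed data set, and Theorem 3 shows that their constants for the log-likelihood cannot be uniform over round robins.

The uniformity proved here concerns the log-likelihood and the average error of the fitted probabilities. It does not extend to the log-strengths, which may have no finite limit. The necessity of Assumption 1 is proved for the Bradley–Terry model, and not separately for each generalization. Theorem 1 and Corollary 1 cover cyclic Plackett–Luce updates and arbitrarily small proportions of ties or home wins, but we have not determined the sharp rate in those two cases.

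## APPENDIX

We use the elementary inequalities

$$\xi(\rho)\ge(\sqrt\rho-1)^2,\qquad \mu-1-\ln\mu\ge(\sqrt\mu-1)^2,\qquad(\mu-1)\ln\mu\ge4(\sqrt\mu-1)^2, \tag{13}$$

together with $e^{-u}\ge(2-u)/(2+u)$ for $u\ge0$. For $\varphi(u)=e^{-u}-1+u$ we have

$$\xi(e^u)=e^u\varphi(u),\qquad u^2\le(2+u^+)\varphi(u). \tag{14}$$

**PROOF OF LEMMA 1.** The increase in $\ell$ is $\sum_{j\in S}W_j\ln\rho_j-\sum_t\ln\mu_t$. For the Rao–Kupper update of $\theta$ it is at least this large, since $\psi$ is concave and $W_0$ is its slope at the new point. Substituting $W_j=\rho_jV_j$ gives $\sum_tG_t$.

Drop the index $t$ and write $\rho^\alpha=\prod_{j\in S}\rho_j^{\alpha_j}$. Then $\mu=\sum_\alpha q_\alpha\rho^\alpha$ and $q'_\alpha=q_\alpha\rho^\alpha/\mu$. Every block satisfies $\sum_{j\in S}\alpha_j\le1$.

(a) The arithmetic–geometric mean inequality gives $\rho^\alpha-1\le\sum_{j\in S}\alpha_j(\rho_j-1)$. Average this over $\alpha$ and use $\rho\ln\rho=\xi(\rho)+\rho-1$.

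(b) The number $\rho^\alpha$ is a weighted geometric mean of 1 and the $\rho_j$ with $\alpha_j\ge1/2$. Hence $(\sqrt{\rho^\alpha}-1)^2\le2\sum_{j\in S}\alpha_j\xi(\rho_j)$. Also,

$$\sum_\alpha q_\alpha(\sqrt{\rho^\alpha}-1)^2=(\sqrt\mu-1)^2+\sqrt\mu\,D^2 .$$

By (a), (13) and $D^2\le2$,

$$G\ge\tfrac32(\sqrt\mu-1)^2+\tfrac12\sqrt\mu\,D^2\ge\frac{D^2}2-\frac{D^4}{24}\ge\frac5{12}D^2 .$$

(c) With one parameter $j$, we have $\alpha_j\rho_j\ln\rho_j\ge\rho^\alpha\ln\rho^\alpha$. Writing $I=\mathrm{KL}(q'\|q)$, we obtain

$$G\ge\mu I+(\mu-1)\ln\mu\ge\mu I+4(\sqrt\mu-1)^2\ge\frac{4I}{4+I}.$$

Jensen's inequality gives $D^2\le2(1-e^{-I/2})\le4I/(4+I)$. Both claims follow. $\square$

**PROOF OF LEMMA 2.** Let $V_j^*$ be the value of $V_j$ just before $j$ is updated in iteration $k$, and let $V_j$ be its value at $x=x^{(k)}$. By Lemma 1(a) and (13),

$$\sum_j\bigl(\sqrt{W_j}-\sqrt{V_j^*}\bigr)^2\le\sum_jV_j^*\xi(\rho_j)\le Ng_k^2. \tag{15}$$

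For any two sets of fitted probabilities $q$ and $\tilde q$, the triangle inequality gives

$$\Bigl(\sqrt{V_j}-\sqrt{\tilde V_j}\Bigr)^2\le\sum_t\sum_\alpha\alpha_j\bigl(\sqrt{q_{t\alpha}}-\sqrt{\tilde q_{t\alpha}}\bigr)^2. \tag{16}$$

Each $B_t$ contains at most $K+1$ parameters, so it changes at most $K+1$ times in an iteration. By (16) and Lemma 1(b), $\sum_j(\sqrt{V_j}-\sqrt{V_j^*})^2\le CNg_k^2$. Together with (15), this yields

$$\sum_j\bigl(\sqrt{W_j}-\sqrt{V_j}\bigr)^2\le CNg_k^2. \tag{17}$$

Since $\sum_jV_j\le4N$ and $g_k\le C$, the first claim follows from the Cauchy–Schwarz inequality.

A block update increases $y_t^+$ by at most $(\ln\mu_t)^+$, whose square is at most $2(\mu_t-1-\ln\mu_t)$. It increases $\sqrt{W_j}\,x_j^-$ by at most $\sqrt{W_j}(\ln\rho_j)^-$, whose square is at most $2V_j^*\xi(\rho_j)$ by (14). In the Rao–Kupper model, $x_0^-=0$ throughout. Lemma 1(a) therefore gives

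$$\sqrt{\Phi(x^{(k)})}\le\sqrt{\Phi(x^{(k-1)})}+C\sqrt N\,g_k .$$

Since $\Phi(x^{(0)})\le CN$, the second claim follows.

For the third claim, put $z_j=W_j/V_j$ at $x$, so that

$$-x\cdot\nabla\ell(x)=\sum_t\sum_\alpha q_{t\alpha}\sum_j\alpha_jx_j(1-z_j).$$

For a given $\alpha$, let $z$ be the minimum of 1 and the $z_j$ with $\alpha_j>0$, and let $\epsilon_\alpha^2=\sum_j\alpha_j(\sqrt{z_j}-1)^2$. Then $1-z\le C\epsilon_\alpha$. When $\alpha_j>0$, we also have

$$0\le z_j-z\le2\sqrt{z_j}\,(\sqrt{z_j}-\sqrt z)\le C\sqrt{z_j}\,\epsilon_\alpha .$$

Because $\alpha\cdot x\le y_t$,

$$\sum_j\alpha_jx_j(1-z_j)=(1-z)\,\alpha\cdot x-\sum_j\alpha_jx_j(z_j-z)\le C\epsilon_\alpha\Bigl(y_t^++\sum_j\alpha_j\sqrt{z_j}\,x_j^-\Bigr).$$

Sum with the weights $q_{t\alpha}$. The weighted sum of $\epsilon_\alpha^2$ is the left side of (17). The weighted sum of the squares of the last factor is at most $C\Phi(x)$, since $V_jz_j=W_j$. The Cauchy–Schwarz inequality completes the proof. $\square$

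**PROOF OF LEMMA 3.** Let $f$ be admissible for $\Lambda(\eta)$, and order the vertices so that $f$ runs from later vertices to earlier ones.

(a) Take $\varepsilon$ and $r$ from Assumption 1. Consider maximizing $\sum f_{ij}-r\|\operatorname{div}f\|_1$ over flows that respect this ordering and the capacities $N_{ij}$. After adding a vertex joined to all others in both directions at cost $r$, this becomes a minimum-cost circulation problem with integer capacities. Such a problem has an integer optimal solution [Ahuja, Magnanti and Orlin (1993)], say $f^*$.

The flow $f^*$ is a sum of $\|\operatorname{div}f^*\|_1/2$ edge-disjoint paths. Cutting each into pieces of length $r$ wastes fewer than $r$ edges per path, so the optimal value is at most $\varepsilon N$. Hence $\sum f_{ij}\le(\varepsilon+r\eta)N$. Jensen's inequality gives $\Lambda(\eta)\le h(\min\{1,\varepsilon+r\eta\})$.

(b) Divide $[0,1]$ into consecutive intervals of lengths $d_i/(2N)$, in the chosen order, and let $z_i$ be their midpoints. Then

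$$\sum_{i,j}f_{ij}|z_i-z_j|=\sum_iz_i(\operatorname{div}f)_i\le\eta N .$$

For $j$ later than $i$, every point of the $j$th interval lies within $2(z_j-z_i)$ of $z_i$. For $\sigma>0$ it follows that

$$\sum_{j\text{ later than }i}\frac{d_j}{2N}e^{-\sigma(z_j-z_i)}\le\int_0^\infty e^{-\sigma u/2}\,du=\frac2\sigma .$$

Now use $h(u)\le vu+e^{-v}$ with $v=\sigma|z_i-z_j|$, once for each unordered pair. Assumption 2 gives $\Lambda(\eta)\le\sigma\eta+8L/\sigma$. Minimizing over $\sigma$ proves the claim. $\square$

**PROOF OF LEMMA 4.** Let $u=x-x'$, and let primes denote values at $x'$. For each $t$, obtain $q_t$ from $q'_t$ by transferring mass from the exponents whose probability falls to those whose probability rises. A transfer from $\alpha'$ to $\alpha$ has $(\alpha-\alpha')\cdot u>0$. In all five models,

$$\alpha-\alpha'=c(\mathbf e_i-\mathbf e_j+\kappa\mathbf e_0),\qquad c\in\{\tfrac12,1\},\quad\kappa\in\{0,\pm1,\pm2\},$$

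where $i\ne j$ and the $\mathbf e_j$ are unit vectors.

Represent the transfer by an arc $a$ from $i$ to $j$. Give it the label $\kappa_a=\kappa$, a flow $f_a\le1$ equal to $c$ times the mass transferred, and the length

$$l_a=u_i-u_j+\kappa_au_0>0 .$$

At most $3KN_{ij}$ arcs join $i$ and $j$. The divergence of $f$ at $i$ is $V_i-V_i'$, so $\|\operatorname{div}f\|_1\le\eta N$. In the $\theta$-models, $\sum_a\kappa_af_a=V_0-V_0'$.

Write $|f|_h=\sum_ah(f_a)$. For any acyclic flow $\tilde f\le f$, merge parallel arcs and divide by $3K$. Jensen's inequality then gives

$$|\tilde f|_h\le3KN\Lambda\bigl(\|\operatorname{div}\tilde f\|_1/N\bigr). \tag{18}$$

We claim that $|f|_h\le CN\omega(\eta)$. If $\theta$ is absent or $u_0=0$, every arc has $u_i>u_j$, so $f$ is acyclic and (18) applies.

Otherwise, by symmetry, suppose that $u_0>0$. Removing cycles one at a time, write $f=f^{(1)}+f^{(2)}$, where $f^{(1)}$ is acyclic and $f^{(2)}$ has zero divergence. By (18), $\sum_af^{(1)}_a\le|f^{(1)}|_h\le CN\Lambda(\eta)$. Concavity of $\psi$ gives $W_0'\ge W_0$, and the hypothesis gives $(V_0-V_0')+(W_0'-W_0)\le\eta N$. Since $f^{(2)}$ has zero divergence, $\sum_a\kappa_af_a^{(2)}=\sum_af^{(2)}_al_a/u_0$. Hence, with $\eta'$ as in (5),

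$$\sum_af_a^{(2)}\frac{l_a}{u_0}+|W_0-W_0'|\le CN\eta'. \tag{19}$$

Let $z_i$ be the fractional part of $u_i/u_0+\zeta$, where $\zeta$ is uniform on $[0,1]$. For an arc $a$ from $i$ to $j$, we have $z_i-z_j\equiv l_a/u_0$ modulo 1, because $\kappa_a$ is an integer. Thus $P(z_i\le z_j)\le l_a/u_0$.

Let $f^{(3)}$ be the part of $f^{(2)}$ on the arcs with $z_i\le z_j$. By (19), we may choose $\zeta$ so that $\sum_af_a^{(3)}\le CN\eta'$. Then $|f^{(3)}|_h\le2\sum_a(f_a^{(3)})^{1/2}\le CN\sqrt{\eta'}$. The remaining flow $f^{(2)}-f^{(3)}$ is acyclic, and its divergence has norm at most $CN\eta'$. Inequality (18) and the subadditivity of $h$ prove the claim.

Subadditivity also gives

$$\sum_{t,\alpha}h(|q_{t\alpha}-q'_{t\alpha}|)\le4|f|_h\le CN\omega(\eta). \tag{20}$$

This bounds the distance between the fitted probabilities. Next,

$$E(x)=-\sum_{t,\alpha}q_{t\alpha}\ln q_{t\alpha}+\bigl[x_0\psi'(x_0)-\psi(x_0)\bigr].$$

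Since $|v\ln v-w\ln w|\le h(|v-w|)$ on $[0,1]$, inequality (20) controls the change in the first sum.

The bracket vanishes except in the Rao–Kupper model. There it equals $T\Gamma(v)$, where $v=W_0/(2T)-1>0$ and $\Gamma(v)=(1+v)\ln(1+v)-v\ln v$. The function $\Gamma$ is increasing and concave, with $\Gamma(0)=0$ and $\Gamma(v)\le2\sqrt v$. The bracket therefore changes by at most $\sqrt{2T|W_0-W_0'|}$, which is at most $CN\sqrt{\eta'}$ by (19). $\square$

**PROOF OF LEMMA 5.** *Size of the iterates.* In a $\theta$-model, let $\delta$ be the change in $x_0$ during iteration $l$. By (14) and (15), $W_0\varphi(\delta)\le Ng_l^2$. Since $W_0\ge T\ge N/L$ and $g_l\le C$, it follows that

$$|x_0^{(l)}-x_0^{(l-1)}|\le Cg_l,\qquad|x_0^{(k)}|\le Cs_k. \tag{21}$$

In the other models, read $x_0$ as 0 in what follows. Every term containing individual $i$ satisfies $x_i\le y_t+|x_0|$. Lemma 2 and (21) therefore give

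$$\sum_{i\ge1}d_i\bigl[(x_i^{(k)})^+\bigr]^2\le CNs_k^2. \tag{22}$$

Now $W_i\le d_i$, and $\Phi$ controls the negative parts. Thus $\tau_k\le Cs_k$.

*An upper bound for every coordinate.* We show that no coordinate exceeds $Ck^{3/4}$ during the first $k+1$ iterations. It suffices to treat large $k$. Put $z=k^{3/4}$.

At any intermediate point, each coordinate has its value from one of two consecutive iterates. By (4), (21) and (22), we have $|x_0|\le z/4$ there, and the individuals above $z$ have total degree at most $CNk^{-1/2}$. By Assumption 2, a given individual $i$ meets them in at most $Cd_ik^{-1/2}$ comparisons.

Let $n_i$ count the terms containing $i$, where only the first term of each ranking is counted. Then $n_i\ge\max(W_i,d_i/K)$. If $x_i\ge2z$, each of these terms in which no other individual is above $z$ contributes at least $1-Ce^{-z/4}$ to $V_i$. Hence $V_i\ge(1-Ck^{-1/2})n_i$, and the update raises $x_i$ by at most $Ck^{-1/2}$.

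The updated strength is $W_i/\sum_t\partial\ln B_t/\partial\gamma_i$. This is nondecreasing in $\gamma_i$, because $\ln B_t$ is concave in $\gamma_i$. So in every case the updated coordinate is at most $\max(x_i,2z)+Ck^{-1/2}$. Summing over $k+1$ iterations proves the bound.

*Effect of the order of updating.* Consider iteration $k+1$. Let $V_j$ be evaluated at $x=x^{(k)}$, let $V_j^*$ be its value just before $j$ is updated, and let $W_j$ be the value used in (3). Put

$$a_j=\sqrt{V_j}-\sqrt{V_j^*},\qquad b_j=\sqrt{V_j^*}-\sqrt{W_j},\qquad\delta_j=\ln\rho_j .$$

As in (15), $\sum_jb_j^2\le\sum_jW_j\varphi(\delta_j)\le Ng^2$. We claim that

$$\sum_ja_j^2\le ANg^2. \tag{23}$$

Sum (16) over $j$ and consider the contribution of one term $t$. The parameters in the first block that touches $B_t$ contribute nothing. This settles the case of a single block.

In the Bradley–Terry model, an individual updated after the opponent contributes $q^*(\sqrt{\mu_t}-1)^2$. Here $\mu_t$ refers to the opponent's update, and $q^*\le1$ is the individual's winning probability after that update. By Lemma 1(c), the contribution is at most $G_t/4$.

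In a $\theta$-model, let $D$ and $D'$ be the values of $D_t$ for the first two blocks that touch $B_t$, and let $G$ and $G'$ be the corresponding values of $G_t$. If only two blocks touch $B_t$, its contribution is at most $D^2\le\frac{12}5G$. If three do, each contains one of its parameters, and Lemma 1(c) bounds the contribution by

$$D^2+(D+D')^2\le\frac{3+\sqrt5}2\,(D^2+D'^2)\le\frac{21}8(G+G').$$

Summing over $t$ proves (23). Since $\sqrt{V_j}-\sqrt{W_j}=a_j+b_j$, we also obtain $\sum_j|V_j-W_j|\le CNg$.

*The norm identity.* Omit the index $j$. We have $V-W=2\sqrt W(a+b)+(a+b)^2$ and $2\sqrt W\,b=-W\delta+2W\varphi(\delta/2)$. Therefore

$$x(V-W)=\frac W2\bigl[x^2-(x+\delta)^2\bigr]+2x\sqrt W\,a+x(a+b)^2+W\Bigl[2x\varphi(\delta/2)+\frac{\delta^2}2\Bigr]. \tag{24}$$

Both $x$ and $x+\delta$ are at most $M=Ck^{3/4}$. By (14) and the convexity of $\varphi$, the last bracket is at most

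$$(2x+\delta^++4)\,\varphi(\delta/2)\le(M+2)\,\varphi(\delta).$$

Sum (24) over $j$. The last two terms contribute at most $Ck^{3/4}Ng^2$. For every model except Rao–Kupper, the first term contributes $N(\tau_k^2-\tau_{k+1}^2)/2$, and the second contributes at most $2\sqrt A\,N\tau_kg$ by (23). This proves the lemma for those models.

In the Rao–Kupper model, the updated value $\theta'$ satisfies $2T\theta'/(\theta'^2-1)=V_0^*/\theta\le2N$. As $T\ge N/L$, we have $x_0\ge1/C$ at all iterates. On this range,

$$0\le\psi'(x_0)-2T\le CNe^{-2x_0},\qquad|\psi''(x_0)|\le CNe^{-2x_0}.$$

By (21) and (23), $|\delta_0|\le Cg$ and $|a_0|\le C\sqrt N g$. Replacing $W_0=\psi'(x_0+\delta_0)$ by $\psi'(x_0)$ thus changes both $V_0-W_0$ and the left side of (24) by at most $CNg$. Replacing it by $2T$ in the first two terms on the right of (24) also costs at most $CNg$. The gradient bound and (9) follow in this case as well. $\square$
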